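# A sharp threshold for finite-state adaptive control of a queue: enlarging the truncation can destroy optimality

Claude

*Autonomous unpublished manuscript*

We study the truncated non-stationary value iteration policy of Cavazos-Cadena [4] in a discrete-time M/M/1 queue with linear holding cost. The arrival probability is estimated by its empirical frequency. There are two cost-free service speeds, and only the faster is stabilizing. The truncation sets are $\{0,\dots,N_n\}$, where $N_n$ is the integer part of a concave sequence increasing to infinity. If fast service is used outside these sets, the policy is asymptotically discount optimal exactly when $\sum(N_n+1)^{-\kappa}=\infty$, for an explicit exponent $\kappa$ depending on the model and on $\lim N_n/n$. If the series converges, the queue tends to infinity with positive probability. Thus slowly and rapidly growing truncations can both succeed while intermediate ones fail. The same test holds in a second family of models, where truncation underestimates the optimal reward. For known parameters and a positive slow speed, we also find the best stretched-exponential order of the loss among sublinear concave truncations.

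## 1. Introduction and summary

Consider a Markov decision process with denumerable state space $S$, finitely many actions, reward $r$, discount factor $\beta\in(0,1)$ and transition law $p(x,y,a,\theta)$. We write $X_n$, $A_n$ and $I_n$ for the state, action and history at stage $n$, and $v^*$ for the optimal reward under the true parameter $\theta$.

Given estimators $\hat\theta_n$ and finite sets $F_n\uparrow S$, the truncated non-stationary value iteration (TNVI) scheme of [4], with zero seed, starts from $v_{-1}:=0$ and sets

$$v_n(x):=\max_a\Big[r(x,a)+\beta\sum_yp(x,y,a,\hat\theta_n)v_{n-1}(y)\Big]\quad(x\in F_n),\qquad v_n(x):=0\quad(x\notin F_n).\tag{1.1}$$

The **TNVI policy** $\hat D$ applies a maximizer $f_n(X_n)$ when $X_n\in F_n$, and a fixed stationary policy $d$ otherwise. It is a finite-state version of the policy of Hernández-Lerma and Marcus [9].

DEFINITION 1.1 (cf. Schäl [11]). The **loss** at stage $n$ is

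$$L_n:=\mathbf E\,v^*(X_n)-\sum_{j\ge0}\beta^j\,\mathbf E\,r(X_{n+j},A_{n+j}).$$

A policy is **asymptotically discount optimal in the sense of Schäl** (ADOS) if $L_n\to0$ for every initial state.

Theorem 4.4 of [4] shows that $\hat D$ is ADOS for every $d$. Besides consistency, continuity and growth assumptions, it requires

$$\sup_{x,a}\sum_{y\notin F_n}p(x,y,a,\theta)\big(1+\max_{a'}|r(y,a')|\big)\to0.\tag{1.2}$$

This excludes infinite-buffer queues with bounded jumps, although queues are the application proposed at the end of [4]. One might hope to dispense with (1.2) when the optimal policy is geometrically ergodic, at least if $d$ is that policy. We examine this in the simplest controlled queue, through two problems:

(A) For which truncation sets is $\hat D$ ADOS?

(B) How small can the loss be when $|F_n|=o(n)$?

We take $F_n=\{0,\dots,\lfloor b_n\rfloor\}$ with $b_n$ concave. For optimal $d$, Theorem 4.1 answers (A) by the test $\sum|F_n|^{-\kappa}=\infty$. For example, take arrival probability $0.3$, service probabilities $0.2$ and $0.5$, and $\beta=0.99$. Then:

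| $b_n$ | $n^{1/5}$ | $n^{1/4}$ | $n^{1/2}$ | $n/12$ | $n/11$ |
|---|---|---|---|---|---|
| ADOS | yes | no | no | no | yes |

In the three middle cases the queue tends to infinity with positive probability, even if the parameter is known. When the slow server is idle, every sublinear concave truncation fails. For known parameters, optimal $d$ and a positive slow speed, Theorem 4.2 answers (B): the best order of $-\log L_n$ among concave truncations is $n^{1/(1+\kappa)}$.

The cause is a layer of width proportional to $\log b_n$ next to the boundary. There the truncation error reverses the decision, and the wrong decision keeps the process inside the layer. As $F_n$ grows, the layer can carry the process to infinity.

The closest earlier work we know is the following. Gordienko and Minjárez-Sosa [7] obtain asymptotically optimal policies for unbounded costs under a drift condition on all actions. Chen and Meyn [5] show that average-cost value iteration started from zero can give unstable policies in queueing networks. It is known that truncation distorts the structure of a model near the boundary [3]. Shah, Xie and Xu [12] point out that policies trained on a fixed finite set can be unstable, and Ayesta et al. [2] prove transience for a class of local learning algorithms. In [2] and [12] the difficulty is uninformed behaviour at new states, whereas here the failure persists when the controller acts optimally outside $F_n$.

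Our test resembles Hajek's criterion for simulated annealing [8] and the recurrence tests for growing domains in [6] and [10]. Walks driven to infinity by a changing environment appear in [1]. We know of no earlier exact criterion for (A), or of matching bounds for (B).

## 2. Preliminaries

From now on $S=\{0,1,2,\dots\}$ and the actions are $0$ and $1$. Under action $a$, the state moves up by one with probability $\lambda_a$, moves down by one with probability $\mu_a$ (if it is positive), and otherwise stays. We suppose

$$0\le\mu_0<\lambda_0,\qquad0<\lambda_1<\mu_1,\qquad\lambda_a+\mu_a<1,\qquad r(x,a)=\chi x+ka.$$

Thus action 1 is stabilizing and action 0 is not. **All our results concern the following two examples**, in which $\beta\in(0,1)$ is arbitrary.

EXAMPLE 2.1 (the queue). Let $\chi=-1$, $k=0$ and $\lambda_0=\lambda_1=\theta$. The parameter lies in a compact interval $\Theta\subset(\mu_0,\min\{\mu_1,1-\mu_1\})$, possibly a single point. The estimator $\hat\theta_n$ is the point of $\Theta$ nearest to the fraction of upward moves in the first $n$ transitions, with $\hat\theta_0$ arbitrary. The two actions coincide at state 0, and we call the action taken there 1.

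EXAMPLE 2.2. The model is known, and

$$\chi=1,\qquad k=1/(1-\beta),\qquad\mu_1=1/2,\qquad\lambda_1=(1+\beta)/4.$$

We take $\lambda_0$ so small that $\omega:=\lambda_0/(1-\beta)+\beta^{\lfloor1/\lambda_0\rfloor}$ satisfies

$$\lambda_1-\lambda_0>\beta/2+\omega,\qquad(\lambda_1-\lambda_0)\beta/2>\omega.\tag{2.1}$$

REMARK 2.1. Jumps are bounded and rewards grow linearly, so both examples satisfy Assumptions 4.1, 4.2, 4.3′ and condition (4.6) of [4]. By Theorem 2.1 of [4], $v^*$ solves the optimality equation and is the pointwise limit of ordinary value iteration from zero. By Theorem 3.3 of [4], $v_n\to v^*$ pointwise whenever $\hat\theta_n\to\theta$.

In Example 2.1 the zero seed overestimates $v^*$. In Example 2.2 it underestimates $v^*$, so it satisfies the seed condition of Theorem 3.2 of [4].

DEFINITION 2.1. A **schedule** is a nonnegative, nondecreasing, unbounded, concave sequence $\{b_n\}$. We put $N_n:=\lfloor b_n\rfloor$, $F_n:=\{0,\dots,N_n\}$ and

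$$c_n:=b_{n+1}-b_n,\qquad s_n:=b_n/n,\qquad t_n:=2s_{2n}-s_n,\qquad c:=\lim s_n.$$

By concavity, $c_n$ and $s_n$ are positive and decrease to $c$, and

$$c\le t_n\le c_n\le s_n,\qquad|s_{n+1}-s_n|+|t_{n+1}-t_n|=O(1/n).\tag{2.2}$$

A schedule is fixed throughout. The letters $C$ and $\delta$ denote positive constants that may change from line to line. These constants, and the meaning of "large $n$", may depend on the model, the schedule and the initial state, but not on the realized history.

Let $P_a$ be the true transition operator of action $a$. Put $\nabla v(x):=v(x)-v(x-1)$ for $x\ge1$, and $\nabla v(0):=0$. Then

$$\Delta v(x):=(P_0-P_1)v(x)=(\mu_1-\mu_0)\nabla v(x)-(\lambda_1-\lambda_0)\nabla v(x+1),\tag{2.3}$$

which does not depend on $\theta$. Direct computation gives

$$\nabla P_av(x)=P_a\nabla v(x),\qquad\Delta P_av(x)=P_a\Delta v(x),\qquad x\ge1.\tag{2.4}$$

LEMMA 2.1. *We have $v^*(x)=\chi x/(1-\beta)+O(1)$. Action 1 is optimal at every state, the function $\varphi(\cdot,a):=r(\cdot,a)+\beta P_av^*-v^*$ is bounded, and for every policy*

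$$\delta\sum_{j\ge0}\beta^j\,\mathbf P(A_{n+j}=0)\le L_n\le C\sum_{j\ge0}\beta^j\,\mathbf P(A_{n+j}=0).\tag{2.5}$$

Proof. The first assertion follows from $|X_n-X_0|\le n$.

Suppose $0\le\chi\nabla v\le1/(1-\beta)$. By (2.4), $\chi\nabla[r(\cdot,a)+\beta P_av]$ lies in $[1,1/(1-\beta)]$ for $x\ge1$, and this property passes to the maximum over $a$. Value iteration therefore gives $1\le\chi\nabla v^*\le1/(1-\beta)$ for $x\ge1$.

By (2.3), $\varphi(\cdot,0)-\varphi(\cdot,1)=-k+\beta\Delta v^*$ is bounded. In Example 2.1 it vanishes at 0 and is at most $-\beta(\mu_1-\mu_0)$ elsewhere. In Example 2.2 it is at most $-k/2$ everywhere. Hence $\varphi(\cdot,1)=0$, and (2.5) follows from the telescoping identity $L_n=-\sum_j\beta^j\mathbf E\varphi(X_{n+j},A_{n+j})$. ■

DEFINITION 2.2. Let $M_a(z):=1+\lambda_a(e^z-1)+\mu_a(e^{-z}-1)$. For $t\ge0$, let $\eta(t)$ be the positive root $z$ of $\beta e^{tz}M_0(z)=1$, and put

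$$\zeta(t):=\sup\{z\ge0\mid e^{tz}M_0(-z)\le1\},\qquad\kappa(t):=\zeta(t)/\eta(t).$$

The **test series** is

$$\sum_n|F_n|^{-\kappa(c)},\tag{2.6}$$

regarded as convergent if $\kappa(c)=\infty$.

Since $\log M_0$ is strictly convex, these functions have the following properties.

- The function $\eta$ is positive, smooth and decreasing.
- The function $\zeta$ is continuous and nonincreasing, with values in $[0,\infty]$. It vanishes exactly when $t\ge\lambda_0-\mu_0$, and is infinite only when $t=\mu_0=0$.
- Where $0<\zeta<\infty$, it is a simple root of $e^{tz}M_0(-z)=1$, and so is smooth. Also $\zeta(0)=\log(\lambda_0/\mu_0)$.

LEMMA 2.2. (i) *$\kappa$ is strictly decreasing on $[0,\lambda_0-\mu_0]$.*

(ii) *Let $\kappa(c)<\infty$ and $B>0$, and sum over large $n$. If (2.6) converges, so does $\sum b_n^{-\kappa(c)+B(s_n-c)}$. If (2.6) diverges, so does $\sum b_n^{-\kappa(c)-B(s_n-s_{2n})}$.*

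Proof. (i) With $\Lambda:=\log M_0$, implicit differentiation in the open interval gives

$$\frac{\kappa'}{\kappa}=\frac1{t+\Lambda'(\eta)}-\frac1{t-\Lambda'(-\zeta)},$$

and both denominators are positive. If $\mu_0>0$, then

$$-\Lambda'(-\zeta)\le-\Lambda'(-\zeta(0))=\lambda_0-\mu_0=\Lambda'(0)<\Lambda'(\eta).$$

If $\mu_0=0$, then $-\Lambda'(-\zeta)<0<\Lambda'(\eta)$. In both cases $\kappa'<0$.

(ii) Suppose $\kappa(c)>1$, and fix $\gamma\in(1/\kappa(c),1)$. The indices with $b_n>n^\gamma$ contribute a finite amount to each of the three series. At the other indices $s_n\log b_n$ is bounded, so the terms of the three series are comparable.

Suppose $\kappa(c)\le1$. Then (2.6) diverges, since $b_n=O(n)$. The numbers $s_{2^j}-s_{2^{j+2}}$ are summable, hence at most $1/j$ for infinitely many $j$. For such $j$, the terms of the last series with $2^j\le n<2^{j+1}$ are at least $\delta2^{-j}$. ■

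## 3. The truncated scheme near its boundary

In this section we locate the states at which $f_n$ chooses the wrong action. Let $P_a^{(n)}$ be the transition operator with parameter $\hat\theta_n$, and define

$$\sigma_n:=-k+\beta\Delta v_{n-1}.$$

On $F_n$ we have $f_n=0$ where $\sigma_n>0$, and $f_n=1$ where $\sigma_n<0$. We write $\sigma_n^\pm:=\max\{\pm\sigma_n,0\}$. For large $n$,

$$|\sigma_i|\le Cb_n\quad(i\le n),\qquad-C\le\sigma_n(0)\le0,\qquad f_n(0)=1.\tag{3.1}$$

The first bound holds because $|v_i|\le(N_i+k)/(1-\beta)$. For the others, $\sigma_n(0)=0$ in Example 2.1, while $\sigma_n(0)\to\varphi(0,0)<0$ in Example 2.2.

LEMMA 3.1. *There is a constant $g>0$ such that, for $1\le x<N_n$,*

$$\sigma_{n+1}(x)=-g+\beta P_0^{(n)}\sigma_n^+(x)-\beta P_1^{(n)}\sigma_n^-(x).\tag{3.2}$$

*In Example 2.1 this holds for $1\le x\le N_n$.*

Proof. On $F_n$ we have $v_n=r(\cdot,1)+\beta P_1^{(n)}v_{n-1}+\sigma_n^+$. For the stated $x$, $\Delta v_n(x)$ involves only points of $F_n$. So (2.4) gives, at $x$,

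$$\sigma_{n+1}=-k+\beta\Delta r(\cdot,1)+\beta P_1^{(n)}(\sigma_n+k)+\beta\big(P_0^{(n)}-P_1^{(n)}\big)\sigma_n^+.$$

This is (3.2) with $g=k(1-\beta)-\beta\chi(\mu_1-\mu_0-\lambda_1+\lambda_0)$, which is positive in both examples. ■

LEMMA 3.2. *Suppose $c<\lambda_0-\mu_0$. For large $n$:*

(i) *$\sigma_{n+1}(x)\ge\delta b_n$ if $N_{n-1}\le x\le N_n$;*

(ii) *$\sigma_{n+1}\ge-C$ on $F_n$.*

Proof. (i) Note that $N_n-N_{n-1}\le1$ for large $n$.

In Example 2.1, $\sigma_{n+1}=g\nabla v_n$ vanishes at 0 and beyond $N_n+1$, and

$$\sigma_{n+1}(N_n+1)=-gv_n(N_n)\ge gN_n.$$

Induction with (3.2) then gives $\sigma_n^-\le g/(1-\beta)$ everywhere. For the stated $x$, the point $N_{n-1}+1$ is $x$ or $x+1$, and $P_0^{(n)}$ reaches it from $x$ with probability at least $\delta$. So (3.2) yields $\sigma_{n+1}(x)\ge\delta N_{n-1}-C$.

In Example 2.2, put $e_i:=v^*-v_i$. Then $0\le e_i\le v^*$, with $e_i=v^*$ outside $F_i$. Since $\varphi$ is bounded,

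$$e_i=\beta\min_aP_ae_{i-1}+O(1)\quad\text{on }F_i.\tag{3.3}$$

Let $N:=N_n$, $B:=N/(1-\beta)$, $T:=\lfloor1/\lambda_0\rfloor$ and $\bar e_i:=\max_{x<N}e_i(x)$. As $c<\lambda_0$, we have $N-1\in F_{n-T}$ for large $n$. Action 0 in (3.3) gives

$$\bar e_i\le\beta(\lambda_0B+\bar e_{i-1})+C,\qquad n-T\le i\le n.$$

Since $\bar e_{n-T-1}\le B+C$, both $\bar e_{n-1}$ and $\bar e_n$ are at most $\omega B+C$. Action 1 in (3.3) now gives $e_n(N)\le(\beta/2+\omega)B+C$.

If $N_{n-1}=N-1$, then either action leads from $N$ to a state outside $F_{n-1}$ with probability at least $1/2$. In that case $e_n(N)\ge\beta B/2-C$.

Finally, (2.3) and $\lambda_1+\mu_1<1$ give

$$\sigma_{n+1}(x)\ge-\beta\Delta e_n(x)-C\ge\beta\big[(\lambda_1-\lambda_0)e_n(x+1)-e_n(x)\big]-C.$$

The first inequality of (2.1) settles $x=N$, and the second settles $x=N_{n-1}=N-1$.

(ii) Let $u_n:=\max_{F_{n-1}}\sigma_n^-$. Use (3.1) at 0, (3.2) for $1\le x<N_{n-1}$, and (i) on the rest of $F_n$. This gives $u_{n+1}\le\max\{C,g+\beta u_n\}$ for large $n$, so $u_n$ is bounded. ■

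DEFINITION 3.1. Stage $n$ is **accurate** if $|\hat\theta_i-\theta|\le i^{-1/4}$ for $n/2\le i\le n$. When the model is known, every stage is accurate.

THEOREM 3.1. *There is a constant $K>0$ such that, with*

$$w_n:=\frac{\log b_n}{\eta(s_n)}+K,\qquad\underline w_n:=\frac{\log b_n}{\eta(c)}-K,$$

*the following hold at every large accurate stage $n$, for $x\in F_n$:*

(i) *$f_n(x)=1$ if $b_n-x>w_n$;*

(ii) *$f_n(x)=0$ if $1\le b_n-x\le\underline w_n$, provided $c<\lambda_0-\mu_0$.*

Proof. Let $j:=n-\lfloor n^{1/4}\rfloor$. By accuracy there is $q=1+Cn^{-1/4}$ such that $q^{-1}P_0\le P_0^{(i)}\le qP_0$ entrywise for $j\le i\le n$. Note that $q^{n-j}\le C$ and $b_n\beta^{n-j}\to0$.

(i) Write $\eta=\eta(s_n)$ and define

$$\psi_i(x):=C_1b_nq^{i-j}\big[e^{\eta(x-is_n)}+\beta^{i-j}\big].$$

We claim that $\sigma_i^+\le\psi_i$ for $j\le i\le n$, if the constant $C_1$ is large. By (3.1), this holds when $i=j$ and when $x=0$. It also holds when $x\ge N_{i-1}$, because then $x-is_n\ge N_{i-1}-b_i\ge-1-c_0$. For $i>j$ and $1\le x<N_{i-1}$, induction, (3.2) and the definition of $\eta$ give

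$$\sigma_i(x)\le-g+\beta qP_0\psi_{i-1}(x)=-g+\psi_i(x).\tag{3.4}$$

This proves the claim.

Now let $b_n-x>w_n$. If $K$ and $n$ are large, then $x<N_{n-1}$ and $\psi_n(x)\le Ce^{-\eta K}+o(1)<g$. So (3.4), or (3.1) if $x=0$, gives $f_n(x)=1$.

(ii) Write $\eta=\eta(c)$ and define

$$\psi_i(x):=\delta_1b_nq^{j-i}\big[e^{\eta(x-b_n+c(n-i))}-\beta^{i-j}\big]-C_2.$$

We claim that $\sigma_i\ge\psi_i$ on $F_{i-1}$ for $j\le i\le n$, if $\delta_1$ is small and $C_2$ is large.

By concavity, $b_n/2\le b_{i-1}\le b_n-c(n-i)$. Hence the exponential is at most 1 on $F_{i-1}$, and at most $e^{-\eta b_n/2}$ at 0. Lemma 3.2(ii) therefore gives the claim when $i=j$ or $x=0$, and Lemma 3.2(i) gives it when $N_{i-2}\le x\le N_{i-1}$. For $i>j$ and $1\le x<N_{i-2}$, we use (3.2), Lemma 3.2(ii) and induction:

$$\sigma_i(x)\ge\beta q^{-1}P_0\sigma_{i-1}^+(x)-C\ge\beta q^{-1}P_0\psi_{i-1}(x)-C\ge\psi_i(x)+(1-\beta)C_2-C.$$

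This proves the claim.

If $1\le b_n-x\le\underline w_n$, then $x\in F_{n-1}$ and $\psi_n(x)\ge\delta e^{\eta K}-C$. This is positive for large $K$. ■

## 4. Solution to problems (A) and (B)

Let $Y_n:=b_n-X_n$, so that $X_n\in F_n$ exactly when $Y_n\ge0$.

We first remove the effect of inaccurate stages. Let $D^m$ act as $\hat D$, except at inaccurate stages $n\ge m$ with $X_n\in F_n$. At those stages it takes action 0 if and only if $Y_n\le\underline w_n$. For large $m$ and $n\ge m$, Theorem 3.1 shows that under $D^m$

$$A_n=1\ \text{ if }Y_n>w_n,\qquad\quad A_n=0\ \text{ if }1\le Y_n\le\underline w_n\text{ and }c<\lambda_0-\mu_0.\tag{4.1}$$

Let $\Omega_m$ be the event that all stages $n\ge m$ are accurate. The laws of the process under $\hat D$ and $D^m$ agree on $\Omega_m$. In Example 2.1 the upward moves are independent Bernoulli trials under every policy, so Hoeffding's inequality gives $\mathbf P(\Omega_m)\to1$.

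The next two lemmas refer to $D^m$ with $m$ large.

LEMMA 4.1. *Suppose $c<\lambda_0-\mu_0$, and let $\pi_n:=\exp[-\zeta(c_n)(\underline w_n-3)]$.*

(i) *For every $d$ and $m\le j\le n$, on the event $\{Y_j<1\}$,*

$$\mathbf P\big(Y_i<\underline w_i\text{ for }j\le i\le n\mid I_j\big)\ge\prod_{i=j}^{n-1}(1-\pi_i).$$

(ii) *If (2.6) converges, then $\sum\pi_n<\infty$.*

Proof. (i) Let $W_i:=\min\{1,\exp[\zeta(c_i)(Y_i-\underline w_i)]\}$. Both $\zeta(c_i)$ and $\underline w_i$ are nondecreasing, so

$$W_{i+1}\le\exp[\zeta(c_i)(Y_{i+1}-\underline w_i)].$$

If $1\le Y_i<\underline w_i$, then $X_i\ge1$ and $A_i=0$, and the definition of $\zeta$ gives $\mathbf E(W_{i+1}\mid I_i)\le W_i$. If $Y_i<1$, then $Y_{i+1}<3$ and $W_{i+1}\le\pi_i$.

Let $Z_i$ be $1-W_i$ times the indicator of $\{Y_l<\underline w_l\text{ for }j\le l\le i\}$. Since $W_{i+1}=1$ when $Y_{i+1}\ge\underline w_{i+1}$, the two bounds give $\mathbf E(Z_{i+1}\mid I_i)\ge(1-\pi_i)Z_i$. Moreover, $Z_{j+1}\ge1-\pi_j$ on $\{Y_j<1\}$. Iteration proves (i).

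(ii) If $\zeta(c)<\infty$, the smoothness of $\zeta$ and (2.2) give

$$\pi_n\le Cb_n^{-\kappa(c)+C(s_n-c)},\tag{4.2}$$

and Lemma 2.2(ii) applies.

Otherwise $c=\mu_0=0$. Choose $\delta$ with $e^\delta(1-\lambda_0)<1$. Substituting $z=\delta/t$ in Definition 2.2 shows that $\zeta(t)\ge\delta/t$ for small $t$. Hence, for large $n$,

$$\pi_n\le b_n^{-\delta/c_n}\le c_nb_n^{-2}\le2(1/b_n-1/b_{n+1}).\qquad■$$

LEMMA 4.2. *Suppose $d\equiv1$ and $\kappa(c)<\infty$. Fix $\alpha>0$ with $M_1(\alpha)<1$, and put*

$$z_n:=\begin{cases}\zeta(t_n)+n^{-1/2}&\text{if }c<\lambda_0-\mu_0,\\ \eta(c)/2&\text{otherwise,}\end{cases}\qquad h_n:=e^{-z_nw_n}.$$

*For large $n$ there are integrable random variables $V_n$ such that $V_n\ge1/2$ when $Y_n\le w_n$, $V_n=e^{-\alpha(Y_n-w_n)}$ when $Y_n>w_n$, and*

$$\mathbf EV_{n+1}\le(1-\delta h_n)\mathbf EV_n+e^{-\alpha b_n/2}.\tag{4.3}$$

Proof. The sequence $z_n$ has a positive limit, $w_n=O(\log n)$, and $h_nw_n\to0$. By (2.2),

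$$z_{n+1}-z_n=O\Big(\frac1n\Big),\qquad w_{n+1}-w_n=O\Big(\frac{\log n}n\Big),\qquad\frac{h_{n+1}}{h_n}=1+O\Big(\frac{\log n}n\Big).\tag{4.4}$$

The increments of $Y_n$ are bounded by $J:=1+c_0$. Let $G(y):=y$ for $y\ge-J$, and $G(y):=e^{-\alpha y}$ for $y<-J$. For $\varepsilon,\varepsilon'\in(0,1)$ define

$$U_n(y):=1+\varepsilon\big[1-e^{z_n(y-w_n)}+\varepsilon'h_n(G(y)-w_n)\big],\qquad\tilde U_n(y):=e^{-\alpha(y-w_n)}.$$

Put $V_n:=U_n(Y_n)$ if $Y_n\le w_n$, and $V_n:=\tilde U_n(Y_n)$ otherwise. For large $n$,

$$1/2\le U_n(y)\le2+e^{-\alpha y},\qquad y\le w_n.\tag{4.5}$$

Both $U_n$ and $\tilde U_n$ equal 1 at $w_n$. Fix $\varepsilon$ so small that $U_n-\tilde U_n$ is increasing on $|y-w_n|\le J+1$, for all large $n$ and all $\varepsilon'$. On that interval the function defining $V_n$ is $\min\{U_n,\tilde U_n\}$. It follows that

$$V_{n+1}\le U_{n+1}(Y_{n+1})\ \text{ if }Y_n\le w_n,\qquad V_{n+1}\le\tilde U_{n+1}(Y_{n+1})\ \text{ if }Y_n>w_n.$$

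First suppose $Y_n>w_n$, so that $A_n=1$. If $X_n\ge1$, then $\mathbf E(V_{n+1}\mid I_n)\le(M_1(\alpha)+o(1))V_n$. If $X_n=0$, then $V_{n+1}\le e^{-\alpha b_n/2}$.

Now suppose $y:=Y_n\le w_n$, so that $X_n\ge1$. We have

$$e^{z_{n+1}(Y_{n+1}-w_{n+1})}\ge\Big(1-\frac{C\log n}n\Big)e^{z_n(Y_{n+1}-w_n)}-h_n^2.\tag{4.6}$$

Indeed, this follows from (4.4) when $Y_{n+1}\ge-w_n$, and otherwise the right side is negative.

The exponential on the right of (4.6) has conditional mean $\rho h_ne^{z_ny}$, where $\rho:=e^{z_nc_n}M_{A_n}(-z_n)$. If $A_n=1$, Jensen's inequality gives $\rho\ge1+\delta$. If $A_n=0$ and $c\ge\lambda_0-\mu_0$, the same bound holds because $\zeta(c)=0$. In the remaining case $\rho\ge1+\delta n^{-1/2}$. This is because $c_n\ge t_n$, and the convex function $z\mapsto e^{t_nz}M_0(-z)$ equals 1 at $\zeta(t_n)$, with positive slope bounded away from zero.

Let $\Gamma:=\mathbf E(G(Y_{n+1})\mid I_n)-G(y)$. Since $n^{-1}\log n=o(\rho-1)$, (4.4) and (4.6) give

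$$\frac{\mathbf E(V_{n+1}\mid I_n)-V_n}{\varepsilon h_n}\le-\frac{\rho-1}2e^{z_ny}+\varepsilon'\Gamma+o(1)(1+e^{-\alpha y}),\tag{4.7}$$

uniformly in $y\le w_n$. There are three cases.

(a) If $y<-2J$, then $A_n=1$ and $\Gamma\le-(1-M_1(\alpha))e^{-\alpha y}$.

(b) If $A_n=0$ and $c<\lambda_0-\mu_0$, then $y\ge0$ and $\Gamma=c_n-(\lambda_0-\mu_0)\le-\delta$.

(c) Otherwise $y\ge-2J$, $\rho\ge1+\delta$ and $\Gamma\le C$. We fix $\varepsilon'$ so small that in this case the first two terms on the right of (4.7) add up to at most $-\delta$.

In every case the right side of (4.7) is at most $-\delta(1+e^{-\alpha y})$ for large $n$. By (4.5), it is at most $-\delta V_n$. Taking expectations proves (4.3). ■

The following theorem solves problem (A).

THEOREM 4.1. *Consider the TNVI policy $\hat D$ in Example 2.1 or 2.2, with any schedule in the sense of Definition 2.1 and any initial state.*

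(i) *Suppose that (2.6) converges, and let $d$ be arbitrary. Then, with positive probability,*

$$X_n>b_n-\frac{\log b_n}{\eta(c)}\quad\text{for all sufficiently large }n.\tag{4.8}$$

*Moreover, $\liminf_n n^{-1}\sum_{i<n}L_i>0$, so $\hat D$ is not ADOS. If $\mu_0=0$ and $b_n=o(\log n)$, then (4.8) holds almost surely.*

(ii) *Suppose that (2.6) diverges and $d\equiv1$. Then $\hat D$ is ADOS, and almost surely $X_n=0$ infinitely often.*

Proof. (i) Convergence forces $\kappa(c)>1$, and hence $c<\lambda_0-\mu_0$. Consider the history

$$X_i=X_0+\lfloor\lambda_0i\rfloor,\qquad0\le i\le m.$$

It has positive probability under $D^m$, and it gives $Y_m<1$ when $m$ is large. Conditionally on it, Lemma 4.1 shows that (4.8) has probability at least $\prod_{i\ge m}(1-\pi_i)$, which tends to 1 as $m\to\infty$.

The conditional probability of $\Omega_m$ also tends to 1. Indeed, in Example 2.1 this history gives $|\hat\theta_i-\theta|\le1/i$ for $1\le i\le m$. For $i>m$, Hoeffding's inequality bounds the conditional probability of $|\hat\theta_i-\theta|>i^{-1/4}$ by $2\exp[-2(i^{3/4}-1)^2/i]$, which is summable. So for large $m$ the intersection of (4.8) with $\Omega_m$ has positive probability under $D^m$, and therefore under $\hat D$.

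Let $a_n$ be the fraction of stages $i<n$ with $A_i=0$. The strong law for martingales with bounded increments gives, almost surely on (4.8),

$$X_n/n=a_n(\lambda_0-\mu_0)-(1-a_n)(\mu_1-\lambda_1)+o(1).$$

Since $X_n\ge0$, we get $\liminf a_n\ge\delta$ on that event. Fatou's lemma and (2.5) give the assertion on the loss.

Finally, let $\mu_0=0$ and $b_n=o(\log n)$. Divide the stages between $2^j$ and $2^{j+1}$ into blocks of length $N_{2^{j+1}}+1=o(j)$. Given the past, each block consists only of upward moves with probability at least $2^{-o(j)}$. There are $2^{j-o(j)}$ blocks, so almost surely $Y_n<1$ infinitely often. Apply Lemma 4.1 at the first such stage after $l$, and let $l\to\infty$. This shows that (4.8) is almost sure under $D^m$. Letting $m\to\infty$ gives the same under $\hat D$.

(ii) We first check that $\sum h_n=\infty$. If $c\ge\lambda_0-\mu_0$, then $h_n=b_n^{-1/2+o(1)}$ and this is clear. Otherwise, $s_n-t_n=2(s_n-s_{2n})$, the smoothness of $\zeta$ and Lemma 2.2(i) give

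$$h_n\ge\delta b_n^{-\zeta(t_n)/\eta(s_n)}\ge\delta b_n^{-\kappa(s_n)-C(s_n-s_{2n})}\ge\delta b_n^{-\kappa(c)-C(s_n-s_{2n})},\tag{4.9}$$

and Lemma 2.2(ii) applies.

Since $e^{-\alpha b_n/2}=o(h_n)$, (4.3) now implies $\mathbf EV_n\to0$ under $D^m$. By (4.1), $\mathbf P(A_n=0)\le2\mathbf EV_n$ under that policy. Thus, under $\hat D$,

$$\limsup_n\mathbf P(A_n=0)\le1-\mathbf P(\Omega_m).$$

Letting $m\to\infty$ and using (2.5), we conclude that $\hat D$ is ADOS.

For the last assertion, note that $\ell_n:=b_n-w_n$ is eventually nondecreasing, because $w_{n+1}-w_n\le Cc_n/b_n$. If $X_n<\ell_n$, then $D^m$ uses action 1 until the process reaches $[\ell_n,\infty)$. Up to that time or the first visit to 0, $e^{\alpha X_i}$ is a supermartingale. So the process reaches 0 first with probability at least $1-e^{\alpha(X_n-\ell_n)}=1-V_n$. Hence, under $D^m$,

$$\mathbf P(X_i\ne0\text{ for all }i\ge n)\le2\mathbf EV_n\to0.$$

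Letting $m\to\infty$ completes the proof. ■

COROLLARY 4.1. *Let $d\equiv1$. If*

$$\beta(\lambda_0-\mu_0)^2(\lambda_0+\mu_0)\le(1-\beta)\lambda_0\mu_0,\tag{4.10}$$

*then $\hat D$ is ADOS for every schedule. Otherwise there is a unique $c^*\in(0,\lambda_0-\mu_0)$ with $\kappa(c^*)=1$, and:*

(i) *for $b_n=n^\gamma$ with $0<\gamma<1$, $\hat D$ is ADOS if and only if $\gamma\le1/\kappa(0)$;*

(ii) *for a schedule with $c>0$, $\hat D$ is ADOS if and only if $c\ge c^*$;*

(iii) *if $\mu_0=0$, the equivalence in (ii) holds for every schedule.*

Proof. Inequality (4.10) says that $\beta M_0(\zeta(0))\le1$, that is, $\kappa(0)\le1$. The assertions follow from Lemma 2.2(i) and Theorem 4.1. ■

REMARK 4.1. For the numbers in section 1, $\kappa(0)\approx4.857$ and $c^*\approx0.0877$, which gives the table.

In Example 2.1, letting $\beta\uparrow1$ sends $\eta$ to 0 and leaves $\zeta$ unchanged, so $c^*\to\theta-\mu_0$. With an idle slow server and $\beta$ near 1, a successful schedule must therefore leave room for almost every customer who has ever arrived.

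We turn to problem (B).

THEOREM 4.2. *In Example 2.1 or 2.2, suppose that the model is known, $\mu_0>0$ and $d\equiv1$. Write $\kappa=\kappa(0)$. For every initial state and large $n$:*

(i) *every schedule with $c=0$ satisfies $L_n\ge\exp(-Cn^{1/(1+\kappa)})$;*

(ii) *if $b_n=n^\gamma$ with $0<\gamma<\min\{1,1/\kappa\}$, then*

$$\exp(-Cn^\nu)\le L_n\le\exp(-\delta n^\nu),\qquad\nu=\min\{\gamma,1-\gamma\kappa\}.$$

*In particular, the exponent in (i) is attained at $\gamma=1/(1+\kappa)$.*

Proof. Here $\hat D=D^m$. Fix $m$ so large that $N_j<j$ and $\pi_j\le1/2$ for $j\ge m$. Let $0<\nu<1$. We claim that $L_n\ge\exp(-Cn^\nu)$ if, for every large $n$, some $j\in[m,n]$ satisfies

$$b_j+\sum_{i=j}^{n-1}\pi_i\le Cn^\nu.\tag{4.11}$$

With probability at least $\delta^{N_j}$, the $N_j$ moves preceding stage $j$ are all upward, and then $Y_j<1$. Lemma 4.1(i) gives $\mathbf P(Y_n<\underline w_n)\ge\exp(-C_1n^\nu)$ for some $C_1$. Since $d\equiv1$,

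$$\mathbf Ee^{-\alpha Y_{i+1}}\le M_1(\alpha)\mathbf Ee^{-\alpha Y_i}+e^\alpha,$$

so $\mathbf Ee^{-\alpha Y_n}$ is bounded. By Markov's inequality, for a large constant $B$,

$$\mathbf P(|Y_n|\le Bn^\nu)\ge\tfrac12\exp(-C_1n^\nu).$$

Let $l:=\lceil3Bn^\nu\rceil$. On the last event, $X_n$ is within $Bn^\nu+c_nl+2\le l$ of $N_{n+l}-1$. Moving up, staying, and moving down from a positive state each have probability at least $\delta$ under both actions. So $X_{n+l}=N_{n+l}-1$ with conditional probability at least $\delta^l$, and then $A_{n+l}=0$ by (4.1). Now (2.5) proves the claim.

(i) Take $\nu=1/(1+\kappa)$, and let $j$ be the last index in $[m,n]$ with $b_j\le n^\nu$. Fix $\gamma\in(\nu,1)$, and let $j<i\le n$. If $b_i\le i^\gamma$, then $s_i\log b_i$ is bounded, and (4.2) gives $\pi_i\le Cb_i^{-\kappa}\le Ci^{-\nu\kappa}$. If $b_i>i^\gamma$, then (4.2) again gives $\pi_i\le Ci^{-\nu\kappa}$, because $s_i\to0$. Since $1-\nu\kappa=\nu$, (4.11) holds.

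(ii) By (4.2) and (4.9), $\pi_n\le Cn^{-\gamma\kappa}$ and $h_n\ge\delta n^{-\gamma\kappa}$. Thus (4.11) holds with exponent $\gamma$ for $j=n$, and with exponent $1-\gamma\kappa$ for $j=m$. This gives the lower bound.

For the upper bound, $\mathbf EV_n$ is bounded by the proof of Theorem 4.1(ii). Iterating (4.3) from $\lfloor n/2\rfloor$ to $n$ gives

$$\mathbf P(A_n=0)\le2\mathbf EV_n\le C\exp(-\delta n^{1-\gamma\kappa})+Cn\exp(-\delta n^\gamma),$$

and (2.5) applies. ■

## 5. Concluding remarks

Condition (1.2) cannot be replaced by geometric ergodicity of the optimal policy, even if the model is known and that policy is used outside $F_n$. In our examples the values converge pointwise, and at each fixed state the decisions are eventually optimal. The policy fails because the process follows the states at which the decisions are still wrong.

Penalizing overflow is not a general remedy. In Example 2.2, put $u(x):=-2x/(1-\beta)$ and

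$$\tilde r(x,a):=r(x,a)+u(x)-\beta P_au(x)=-x+O(1).$$

Run the scheme with reward $\tilde r$, using $u$ as the initial function and as the value outside $F_n$. It produces $v_n+u$, with the same decisions and the same loss. Theorem 4.1 therefore also describes a holding-cost model in which leaving $F_n$ is charged about twice its true cost.

Our results concern the TNVI policy and give no lower bound for other finite-state policies. The probability of (4.8) may be small. We have not treated non-concave truncations or estimators other than the empirical frequency, and Theorem 4.2 requires a known model.
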